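# A Minimax Analysis of Actor-Critic Methods with an Exact Linear Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods improve a policy with the help of a learned value function. For a linear critic and one Markovian trajectory, Wu, Zhang, Xu and Gu proved that $\tilde{\mathcal O}(\epsilon^{-2.5})$ samples suffice to reach $\|\nabla J(\theta)\|^2\le\epsilon$, up to the critic's approximation error. We determine how far any algorithm can improve this bound under the same assumptions when that error is zero. With $A\ge3$ actions, mixing time $\tau$, and a temporal difference eigenvalue bound $\lambda$ that is polynomially small in $A\tau$, the minimax sample complexity is
$$\min\big\{A^{\Theta(\tau\log(1/\lambda))}\,\epsilon^{-1},\ \epsilon^{-3/2}\big\},$$
up to factors polynomial in $1/\lambda$ and $\log(1/\epsilon)$. Thus the optimal exponent is $1$ when the problem constants are fixed, whatever the dimension of the actor. It is $3/2$ for bounds that depend polynomially on those constants. The lower bound holds even for learners that know the policy class and have a simulator.

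## 1 Introduction

An actor-critic method [2] maintains two models. The actor is a parameterized policy, and the critic estimates the value function of that policy. The critic is usually viewed as a way to reduce the variance of the policy gradient.

Wu et al. [1] analyzed the classical two time-scale algorithm on a single trajectory. They assume finitely many actions, uniform ergodicity, a smooth policy class, and a well-conditioned linear critic. Their bound of $\tilde{\mathcal O}(\epsilon^{-2.5})$ samples was later reduced to $\tilde{\mathcal O}(\epsilon^{-2})$ with proportional step sizes [6]. Variance-reduced policy gradient methods need $\mathcal O(\epsilon^{-3/2})$ episodes [8, 9].

Known lower bounds do not say where these improvements must stop. The $\epsilon^{-3/2}$ barrier has been proved in black-box models [10, 12], where the learner sees the objective only through local queries. A reinforcement learner knows its own policy class and observes states. Moreover, if the critic is exact, the Bellman equation ties the values of all policies in the class to the same few features. A lower bound in the setting of [1] must respect both facts. Our contributions are as follows.

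- **Lower bound.** Every learner needs $\min\{A^{\Omega(\tau\log(1/\lambda))}\epsilon^{-1},\epsilon^{-3/2}\}$ samples, up to a factor polynomial in $\lambda$, even when the critic is exact for every policy in the class. In particular, $\epsilon^{-3/2}$ samples are necessary up to logarithms with three actions, logarithmic mixing time, and actor and critic of polylogarithmic dimension.
- **Upper bound.** A bound of the same form is attainable on one trajectory. For fixed problem constants it is $\tilde{\mathcal O}(\epsilon^{-1})$, with no dependence on the number of states or the dimension of the actor. The main step finds a globally near-optimal policy in the class without any bound on the complexity of the class.
- **Inexact critics.** A uniform critic error $\zeta$ adds $\tilde{\mathcal O}(\zeta\epsilon^{-3/2})$ samples and causes no error floor. We show that this term is nearly necessary, so the exponent $1$ is due to the critic.

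**Notation.** $\|\cdot\|$ is the Euclidean norm, and $\nu(f)$ is the integral of $f$ under a measure $\nu$. In our results, $\tilde{\mathcal O}(\cdot)$ hides polynomials in the constants $A,\tau,m,1/\lambda,U_r,B,L_l$ defined below, and in the logarithms of the inverse accuracies and failure probabilities. It hides nothing else.

## 2 Related work

**Analysis of actor-critic methods.** Xu et al. [3] obtained the exponent $2.5$ concurrently with [1]. The exponent $2$ was proved for independent samples in [4, 5] and for Markovian samples in [6]. The exponent $3/2$ for policy gradient methods [8, 9] comes from recursive gradient estimators such as SPIDER [7]. Our Lemma B.4 adapts SPIDER to one trajectory, and we claim no novelty for that rate.

**Lower bounds for stationary points.** Carmon et al. [11] and Arjevani et al. [12] proved oracle lower bounds using functions that reveal one direction at a time. Foster et al. [13] showed that oracle complexity and sample complexity can differ. The closest result for policy optimization is by Paczolay et al. [10]. They prove an $\Omega(\epsilon^{-3/2})$ bound, in our normalization, for black-box reward and score feedback, and they note that it does not cover observed trajectories. Cesani et al. [14] prove a statistical lower bound for a different criterion, the optimality gap.

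We borrow the chain structure from [11] and the idea of a periodic tiling from Hollender and Zampetakis [16]. Following a global search by local ascent is an idea used by Vavasis [15].

**Linear realizability.** Exponential lower bounds based on nearly orthogonal features appear in [17, 18, 19], and we use this idea. Wang et al. [19] also scale values by termination probabilities, which resembles our retry probabilities. For a linear optimal value function, Weisz et al. [20] prove an exponential lower bound with polynomially many actions. For a fixed number of actions, TensorPlan [21] competes at polynomial query cost with every *deterministic* policy whose value is linear. Our hard policies are stochastic, and three actions suffice. Karimi and Tan [22] study computational hardness when the action values of a given policy class are linear.

Without realizability, the trajectory-tree method [23] pays for the complexity of the policy class, and it is exponential in a horizon that grows with $\log(1/\epsilon)$. Our upper bound has neither dependence. It combines optimistic elimination, as in [21], with the counting argument of Russo and Van Roy [24].

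## 3 Preliminaries

### 3.1 Markov decision processes

A Markov decision process (MDP) has a measurable state space $\mathcal S$, an action set $\mathcal A$ with $|\mathcal A|\le A$, a kernel $\mathcal P(\cdot|s,a)$, and rewards $|r(s,a)|\le U_r$. A policy $\pi_\theta$, with $\theta\in\mathbb R^p$, induces a kernel $P_\theta$ on states with stationary law $\mu_\theta$. Its average reward and value function are
$$J(\theta)=\mathbb E_{s\sim\mu_\theta,\,a\sim\pi_\theta}[r(s,a)],\qquad V^\theta(s)=\sum_{t\ge0}\mathbb E_\theta[r(s_t,a_t)-J(\theta)\mid s_0=s].$$
Under Assumption 4.2 below, $V^\theta$ is the unique bounded solution of $V=r_\theta-J(\theta)+P_\theta V$ with $\mu_\theta(V)=0$. Here $r_\theta(s)=\sum_a\pi_\theta(a|s)r(s,a)$.

### 3.2 The linear critic

The critic uses features $\phi:\mathcal S\to\mathbb R^d$ with $\|\phi\|\le1$. For a stationary transition $(s,a,s')$ under $\pi_\theta$, let
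$$\mathbf A_\theta=\mathbb E[\phi(s)(\phi(s')-\phi(s))^\top],\qquad \mathbf b_\theta=\mathbb E[(r(s,a)-J(\theta))\phi(s)].$$
The temporal difference (TD) fixed point $\omega^*(\theta)$ solves $\mathbf A_\theta\omega+\mathbf b_\theta=0$.

We say that the critic has *error at most $\zeta$* if, for every $\theta$,
$$|\phi(s)^\top\omega^*(\theta)-V^\theta(s)|\le\zeta\quad\text{for }\mu_\theta\text{-almost every }s.$$
The critic is *exact* if $\zeta=0$. This is precisely the case $\epsilon_{\rm app}=0$ of [1].

### 3.3 Learners

A learner is given $\mathcal S$, $\mathcal A$, the entire policy class, the features, and the problem constants. It chooses actions along one trajectory by any randomized rule, observes states and rewards, and returns some $\hat\theta\in\mathbb R^p$. Each transition is one sample, and computation is free. The goal is $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon$.

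The proof in [1] bounds an average over iterates, so it provides such a learner by returning a random iterate. Our lower bounds also allow the learner to know $r$ and to use a *simulator*, which samples $\mathcal P(\cdot|s,a)$ at any pair $(s,a)$.

### 3.4 An optimistic actor-critic algorithm

The *local model* of a state $s$ is the vector
$$M_s^*=\big(r(s,a),\ \mathbb E[\phi(s')\mid s,a]\big)_{a\in\mathcal A}.$$
For $w=(\eta,\omega)\in\mathbb R\times\mathbb R^d$, write $|w|=|\eta|+\|\omega\|$ and $x_s(\theta,w)=(\pi_\theta(a|s)(1,\omega))_{a\in\mathcal A}$. The expected TD error at $s$ is
$$\langle M_s^*,x_s(\theta,w)\rangle-\eta-\phi(s)^\top\omega.$$
If the critic is exact, this vanishes almost everywhere at $w^*(\theta)=(J(\theta),\omega^*(\theta))$. So evaluating one policy gives a linear equation for the local model of almost every state, including states that are never visited again.

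Algorithm 1 collects these equations on a finite set $\mathcal X$ of states. With $\lambda$ as in Assumption 4.1, put $R=2U_r/\lambda$, $R_M=2U_r\sqrt A$, and $\mathcal W=\{w:|\eta|\le U_r,\ \|\omega\|\le R\}$. For a candidate $M=(M_s)_{s\in\mathcal X}$, define
$$\operatorname{Res}(M,\theta,w)=\max_{s\in\mathcal X}\big|\langle M_s,x_s(\theta,w)\rangle-\eta-\phi(s)^\top\omega\big|,$$
$$\underline J(M,\theta)=\min_{w\in\mathcal W}\Big\{\eta+\frac{12}{\lambda}\operatorname{Res}(M,\theta,w)\Big\}.$$

**Algorithm 1** (accuracy $\xi$; integers $H,n_0,n_1$ and a burn-in length specified later).

1. Run $\pi_0$, the policy with $\theta=0$, for the burn-in period. Then play uniformly random actions for $n_0H$ steps, and put every $H$-th state in $\mathcal X$.
2. For $j=1,\dots,n_0n_1$:
   - Let $\mathcal M_j$ consist of all $M$ with $\max_s\|M_s\|\le R_M$ and $\operatorname{Res}(M,\theta_i,\hat w_i)\le\xi$ for every $i<j$.
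   - *Actor.* Choose $(M^j,\theta_j)\in\mathcal M_j\times\mathbb Q^p$ whose value of $\underline J$ is within $\xi$ of the supremum.
   - *Critic.* Run $\pi_{\theta_j}$ and estimate $w^*(\theta_j)$ by $\hat w_j=(\hat\eta_j,\hat\omega_j)\in\mathcal W$, to accuracy $\xi/4$ (Lemma B.3).
3. Return the $\theta_j$ with the largest $\hat\eta_j$.

If some $\mathcal M_j$ is empty, the algorithm returns $0$. The choices can be made measurably, since $\mathcal M_j$ is compact, $\underline J$ is continuous in $M$, and $\mathbb Q^p$ is countable.

## 4 Main theory

### 4.1 Assumptions and propositions

We use the three assumptions of [1], with constants that are uniform in $\theta$, as in its proofs.

**Assumption 4.1.** For all $\theta$ and $\omega$, $\ \omega^\top\mathbf A_\theta\,\omega\le-\lambda\|\omega\|^2$.

**Assumption 4.2 (Uniform ergodicity).** For all $\theta$, $s$ and $t\ge0$, $\ d_{TV}(P_\theta^t(s,\cdot),\mu_\theta)\le m\rho^t$, where $\rho\in(0,1)$.

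**Assumption 4.3.** For all $s$ and $a$, the map $\theta\mapsto\pi_\theta(a|s)$ is positive and $L$-Lipschitz. The score $\nabla\log\pi_\theta(a|s)$ has norm at most $B$ and is $L_l$-Lipschitz.

Without loss of generality $U_r,m\ge1$ and $\lambda\le1$. Set
$$\tau=\frac1{1-\rho},\qquad H=\lceil\tau\ln(24m/\lambda)\rceil.$$
The horizon $H$ does not depend on $\epsilon$. Assumption 4.1 implies $w^*(\theta)\in\mathcal W$. Taking the trace of $\mathbf A_\theta$ also gives $d\le2/\lambda$.

Consider all problems with at most $A$ actions and critic error at most $\zeta$ that satisfy these assumptions with given $\tau,\lambda$ and with $U_r=m=B=L=L_l=1$. Let $T^*(\epsilon)$ be the smallest sample budget with which some learner meets its goal on all of them.

Both of our lower bounds come from one construction.

**Proposition 4.4.** There is an absolute constant $C_1\ge1$ with the following property. Let $n,\kappa\ge1$ be integers, let $\tau\ge2$ and $\delta\in(0,1/2]$, and set
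$$N=2^n,\qquad\Gamma=\big(2^\kappa\tau N^{1/(\kappa\tau)}\big)^{C_1}.$$
There is a family of finite MDPs with $2^\kappa+1$ actions that differ only in their kernels, and a common policy class with $p=12n+1$. They satisfy Assumptions 4.2 and 4.3 with $\rho=1-1/\tau$ and $U_r=m=B=L=L_l=1$. Moreover:

(a) One feature map, common to the family, gives an exact critic and satisfies Assumption 4.1 with $\lambda=1/\Gamma$.

(b) Another common feature map gives critic error at most $\Gamma\delta$ and satisfies Assumption 4.1 with $\lambda=1/(6\tau)$.

(c) Any learner that attains $\mathbb E\|\nabla J(\hat\theta)\|^2\le\delta^2/(\Gamma N)^2$ on the whole family needs more than $N^3/(400\delta^2)$ samples, even with a simulator.

### 4.2 Lower bounds

In this subsection, $C$ is a sufficiently large absolute constant.

**Theorem 4.5 (Exact critic).** Let $\zeta=0$, $A\ge3$, $\tau\ge2$, $\lambda\le(A\tau)^{-C}$ and $\epsilon\le\lambda^2/16$. Then
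$$T^*(\epsilon)\ \ge\ \frac{\lambda^3}{1600}\min\Big\{A^{\tau\ln(1/\lambda)/C}\,\epsilon^{-1},\ \epsilon^{-3/2}\Big\}.$$
This holds even with a simulator, on finite MDPs with $p=\mathcal O(\log(1/\epsilon))$.

**Theorem 4.6 (Inexact critic).** Let $A\ge3$, $\tau\ge C$, $\lambda\le1/(6\tau)$ and $\tau^C\sqrt\epsilon\le\zeta\le1$. Then, even with a simulator,
$$T^*(\epsilon)\ \ge\ \tau^{-C}\,\epsilon^{-1}\big(\zeta/\sqrt\epsilon\big)^{1-C/\tau}.$$

### 4.3 Upper bounds

**Theorem 4.7 (Global search).** Suppose that Assumptions 4.1–4.3 hold and that the critic has error at most $\zeta$. Let $\gamma\in(0,1)$ and $\xi\in(0,1]$, with $\xi\ge4\zeta$. Algorithm 1 uses $\tilde{\mathcal O}(A^H\xi^{-2})$ samples, and with probability at least $1-\gamma$ its output satisfies
$$J(\hat\theta)\ge\sup_\theta J(\theta)-\tilde{\mathcal O}(\xi).$$

Local ascent from such a policy has little room left to climb, which makes it cheap.

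**Theorem 4.8 (Stationary points).** Under the same assumptions, for every $\epsilon\in(0,1]$ there is a learner that attains $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon$ on one trajectory of length
$$\tilde{\mathcal O}\Big(\min\big\{A^{H/3}\epsilon^{-1}+\zeta\epsilon^{-3/2},\ \epsilon^{-3/2}\big\}\Big).$$

### 4.4 Minimax sample complexity

**Corollary 4.9.** In the setting of Theorem 4.5, let $\mathcal K=A^{\tau\ln(1/\lambda)}$. For an absolute constant $C'$,
$$\frac{\lambda^3}{1600}\min\Big\{\frac{\mathcal K^{1/C}}\epsilon,\frac1{\epsilon^{3/2}}\Big\}\ \le\ T^*(\epsilon)\ \le\ \Big(\frac{\ln(1/\epsilon)}\lambda\Big)^{C'}\min\Big\{\frac{\mathcal K}\epsilon,\frac1{\epsilon^{3/2}}\Big\}.$$
In particular, up to powers of $\ln(1/\epsilon)$ as $\epsilon\to0$:

(i) If $A,\tau,\lambda$ are fixed, then $T^*(\epsilon)$ is of order $\epsilon^{-1}$.

(ii) If $A=3$, $\tau=\ln(1/\epsilon)$ and $\lambda=(3\tau)^{-C}$, then $T^*(\epsilon)$ is of order $\epsilon^{-3/2}$.

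**Remark 4.10.** The constants displayed in [1] are polynomial in the problem parameters. By (ii), a guarantee of the form $\mathrm{poly}(A,\tau,1/\lambda,p,d)\,\epsilon^{-a}$ requires $a\ge3/2$. This covers the better policy evaluation methods suggested in [1], as well as off-policy and model-based methods.

**Remark 4.11.** By (i), the black-box bounds of [10, 12] do not carry over to the setting of [1] with fixed constants and an exact critic. If instead the critic error is any fixed $\zeta\in(0,1]$ and $\tau\ge C$, Theorem 4.6 forces an exponent of at least $3/2-C/(2\tau)$. For large $\tau$, an exact critic therefore changes the exponent of $\epsilon$.

## 5 Conclusion and discussion

We characterized the sample complexity of finding a stationary policy under the assumptions of [1] with an exact critic. The rate $1/\epsilon$ is attainable, and its constant must be exponential in the mixing time. With polynomial constants, the best exponent is $3/2$.

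Several questions remain. The constants in the exponent of $A$ do not match, and the lower bound does not cover two actions. Our policy class is built for the purpose, so particular classes such as log-linear policies may be easier. The actor step of Algorithm 1 is a global optimization, and we make no claim about its running time. Finally, for inexact critics we measure the error uniformly, which is stronger than the mean-square measure in [1].

## Broader impact

This work is theoretical. It identifies which improvements to actor-critic guarantees require new assumptions.

## References

[1] Y. Wu, W. Zhang, P. Xu, Q. Gu. A finite-time analysis of two time-scale actor-critic methods. NeurIPS, 2020.

[2] V. Konda, J. Tsitsiklis. Actor-critic algorithms. NeurIPS, 1999.

[3] T. Xu, Z. Wang, Y. Liang. Non-asymptotic convergence analysis of two time-scale (natural) actor-critic algorithms. arXiv:2005.03557.

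[4] T. Chen, Y. Sun, W. Yin. Closing the gap: tighter analysis of alternating stochastic gradient methods for bilevel problems. NeurIPS, 2021.

[5] A. Olshevsky, B. Gharesifard. A small gain analysis of single timescale actor critic. SIAM J. Control Optim., 2023.

[6] X. Chen, L. Zhao. Finite-time analysis of single-timescale actor-critic. NeurIPS, 2023.

[7] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[8] Z. Shen, A. Ribeiro, H. Hassani, H. Qian, C. Mi. Hessian aided policy gradient. ICML, 2019.

[9] P. Xu, F. Gao, Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. ICLR, 2020.

[10] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.

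[11] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[12] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[13] D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.

[14] L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.

[15] S. Vavasis. Black-box complexity of local minimization. SIAM J. Optim., 1993.

[16] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT, 2023.

[17] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.

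[18] G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.

[19] Y. Wang, R. Wang, S. Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. NeurIPS, 2021.

[20] G. Weisz, C. Szepesvári, A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. ALT, 2022.

[21] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, C. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. COLT, 2021.

[22] S. Karimi, X. Tan. Computational hardness of reinforcement learning with partial $q^\pi$-realizability. arXiv:2510.21888.

[23] M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.

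[24] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[25] J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. SIAM J. Comput., 1993.

[26] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

## Appendix A. Proof Sketch

**The lower bound.** We hide keys $z_1,\dots,z_N$. Each key is the address of some weakly biased coins that spell out the next key. Reading one key costs about $1/\epsilon$ samples, and there are too many addresses to guess. We then build a bounded objective whose approximate stationary points all reveal $z_N$. This must include minima and saddle points.

The main difficulty is to make the critic exact. We place the coins at the leaves of trees. A policy that collects reward at just one leaf would normally have a value function that singles out that leaf, and such functions span a space of huge dimension. We therefore give each leaf a third action, which returns to the root. The policy chooses its probability of retrying so that its values on the leaves form a short sum of Walsh functions, peaked at its target. The other two actions are opposite bets on the leaf's coin. Playing them equally cancels every other coin exactly, while all action probabilities stay positive.

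**The upper bound.** Random play produces a set $\mathcal X$ on which the Bellman equations determine the value of one fixed near-optimal policy. This needs mixing only to accuracy $\lambda/24$, which is why $H$ is independent of $\epsilon$. Each optimistic proposal is then either nearly optimal or yields a new equation for some local model. The second case can occur only $\tilde{\mathcal O}(1)$ times per state of $\mathcal X$.

## Appendix B. Preliminary Lemmas

Auxiliary symbols introduced inside a proof are local to that proof.

### B.1 Concentration and finite-horizon gradients

**Lemma B.1** ([26, Theorem 3.5]). If $X_i$ are martingale differences in a Euclidean space and $\|X_i\|\le c_i$, then
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_ic_i^2}\Big).$$

A *block* is a path $(s_0,a_0,\dots,s_\ell,a_\ell)$ generated by $\pi_\theta$. Define
$$J_\ell(\theta;s)=\mathbb E_\theta[r(s_\ell,a_\ell)\mid s_0=s],\qquad\Pi_\theta=\prod_{t=0}^\ell\pi_\theta(a_t|s_t),$$
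$$g(\theta,\theta')=r(s_\ell,a_\ell)\frac{\nabla\Pi_{\theta'}}{\Pi_\theta},\qquad\Lambda_\ell=U_r(1+L_l+2B^2)(\ell+1)^2.$$

**Lemma B.2.** We have $\mathbb E_\theta[g(\theta,\theta')\mid s_0=s]=\nabla J_\ell(\theta';s)$ and $\|g(\theta,\theta)\|\le\Lambda_\ell$. If $\|\theta-\theta'\|\le1/\Lambda_\ell$, then
$$\|g(\theta,\theta)-g(\theta,\theta')\|\le\Lambda_\ell\|\theta-\theta'\|.$$
Hence $\nabla J_\ell(\cdot;s)$ is $\Lambda_\ell$-Lipschitz. The function $J$ is continuously differentiable. For every $\xi\in(0,1]$, some $\ell=\tilde{\mathcal O}(1)$ gives $\sup_{\theta,s}\|\nabla J_\ell(\theta;s)-\nabla J(\theta)\|\le\xi$. In particular, $\sup\|\nabla J\|=\tilde{\mathcal O}(1)$.

*Proof.* The identity follows by differentiating under the integral. The vector $\nabla\log\Pi_\theta$ is bounded by $(\ell+1)B$ and is $(\ell+1)L_l$-Lipschitz. In the stated range,
$$|\Pi_{\theta'}/\Pi_\theta-1|\le2(\ell+1)B\|\theta-\theta'\|.$$
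These facts give both bounds on $g$.

Suppose that $|f|\le a$ on $\mathbb R^p$ and that $\nabla f$ is $b$-Lipschitz. A gradient step with step size $1/b$ raises $f$ by at least $\|\nabla f\|^2/(2b)$, so $\|\nabla f\|\le2\sqrt{ab}$. Since $|J_j-J|\le2U_rm\rho^j$, this gives
$$\|\nabla J_{j+1}-\nabla J_j\|\le2\sqrt{8U_rm\rho^j\Lambda_{j+1}}.$$
Summing over $j\ge\ell$ proves the remaining claims. ∎

### B.2 Policy evaluation

**Lemma B.3.** From any state, $\tilde{\mathcal O}(\xi^{-2})$ steps of $\pi_\theta$ yield $\hat w\in\mathcal W$ such that $|\hat w-w^*(\theta)|\le\xi$ with probability at least $1-\gamma$.

*Proof.* Once every $\ell$ steps, record the vector
$$\big(r,\ \phi(s),\ r\phi(s),\ \phi(s)(\phi(s')-\phi(s))^\top\big).$$
Its norm is at most $5U_r$. Given the earlier records, its mean is within $10U_rm\rho^{\ell-1}$ of its stationary mean. By Lemma B.1, $\tilde{\mathcal O}(\xi_1^{-2})$ steps estimate the stationary mean within $\xi_1$, with probability at least $1-\gamma$.

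The plug-in estimates then satisfy $|\hat\eta-J|\le\xi_1$, $\|\hat{\mathbf A}-\mathbf A_\theta\|\le\xi_1$ and $\|\hat{\mathbf b}-\mathbf b_\theta\|\le3U_r\xi_1$. Let $\hat\omega$ minimize $\|\hat{\mathbf A}\omega+\hat{\mathbf b}\|$ over $\|\omega\|\le R$. Then
$$\lambda\|\hat\omega-\omega^*\|\le\|\mathbf A_\theta\hat\omega+\mathbf b_\theta\|\le2(R+3U_r)\xi_1.$$
Take $\xi_1=\lambda\xi/(1+2R+6U_r)$. ∎

### B.3 Local ascent

**Lemma B.4.** Given $\theta_0$ and $\Delta\ge\sup J-J(\theta_0)$, one can find $\hat\theta$ with $\|\nabla J(\hat\theta)\|^2\le\epsilon/2$, with probability at least $1-\gamma$, from $\tilde{\mathcal O}(\Delta\epsilon^{-3/2}+\epsilon^{-1})$ steps of one trajectory.

*Proof.* We use normalized SPIDER [7]. Let $\epsilon_1=\sqrt\epsilon/8$ and $q=\lceil1/\epsilon_1\rceil$. Choose $\ell$ so that the gradient error in Lemma B.2 is at most $\epsilon_1/(4q)$, and write $\Lambda=\Lambda_\ell$. Let $\iota$ be an integer chosen below. At step $j$, run consecutive blocks under $\pi_{\theta_j}$ and form $v_j$ as follows.

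- If $q$ divides $j$, average $g(\theta_j,\theta_j)$ over $\lceil\iota\Lambda^2/\epsilon_1^2\rceil$ blocks.
- Otherwise, add to $v_{j-1}$ the average of $g(\theta_j,\theta_j)-g(\theta_j,\theta_{j-1})$ over $\iota q$ blocks.

Return $\theta_j$ if $\|v_j\|\le4\epsilon_1$ or $j>\Lambda\Delta/\epsilon_1^2$. Otherwise set $\theta_{j+1}=\theta_j+\epsilon_1v_j/(\Lambda\|v_j\|)$.

The conditional means of the terms of $v_j$ sum to $\nabla J(\theta_j)$ within $\epsilon_1/2$. The centered terms satisfy Lemma B.1 with $\sum c_i^2\le8\epsilon_1^2/\iota$. So $\|v_j-\nabla J(\theta_j)\|\le\epsilon_1$, except with probability $2e^{-\iota/64}$. Some $\iota=\tilde{\mathcal O}(1)$ makes this hold at all steps with probability at least $1-\gamma$.

Along one step, $\nabla J$ changes by at most $2\epsilon_1$, by Lemma B.2. Each step therefore has directional derivative at least $\epsilon_1$ and raises $J$ by at least $\epsilon_1^2/\Lambda$. So the first stopping condition is met, and $\|\nabla J(\hat\theta)\|\le5\epsilon_1$. The sample count is $\tilde{\mathcal O}(\Delta\epsilon_1^{-3}+\epsilon_1^{-2})$ on every outcome. ∎

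## Appendix C. Proof of Main Theorems and Propositions

### C.1 Proof of Proposition 4.4

Let $\Upsilon=2^\kappa\tau N^{1/(\kappa\tau)}\ge4$. Call a quantity *moderate* if it is at most an absolute power of $\Upsilon$. Since $x\le2^x$, we have $n\le\kappa\tau2^{n/(\kappa\tau)}\le\Upsilon$.

Put $k=3n$. The family is indexed by $z=(z_1,\dots,z_N)$ with $z_j\in\{\pm1\}^k$. Set $z_0=(1,\dots,1)$ and $z_{-1}=z_{N+1}=0$.

A *coin* $\alpha$ is either the symbol $*$ or a triple $(j,x,i)$ with $0\le j\le N$, $x\in\{\pm1\}^k$ and $-k\le i\le k$. We call $j$ its *stage*. Define $\beta_z(*)=1$ and
$$\beta_z(j,x,i)=\mathbb 1\{x=z_j\}\cdot\begin{cases}1,&i=0,\\ z_{j+1,i}/N,&i>0,\\ z_{j-1,-i}/N,&i<0.\end{cases}$$
A *flip* of $\alpha$ is an independent sign with mean $\delta\beta_z(\alpha)$. The *color* of $(j,x,i)$ is $(j\bmod4,\,i)$, and $*$ has a color of its own. There are $n_c\le8k+5$ colors.

The following three lemmas are proved in Appendix D.

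**Lemma C.1 (Objective).** Let $p=4k+1$. There are $C^2$ functions $f_\alpha:\mathbb R^p\to\mathbb R$ and $e_\alpha:\mathbb R^p\to[0,1]$, and a measurable map $\operatorname{dec}:\mathbb R^p\to\{\pm1\}^k$, none depending on $z$, with these properties.

(a) Each $f_\alpha$ and $e_\alpha$ is bounded by $k^{\mathcal O(1)}$, together with its first two derivatives.

(b) At each $\theta$, at most one coin of each color has $e_\alpha(\theta)\ne0$. If $f_\alpha(\theta)\ne0$, then $e_\alpha(\theta)=1$.

(c) Let $F_z=\sum_\alpha\beta_z(\alpha)f_\alpha$. If $\|\nabla F_z(\theta)\|<1/(200kN)$, then $\operatorname{dec}(\theta)=z_N$.

**Lemma C.2 (Embedding).** There are MDPs indexed by $z$, and a policy class, that satisfy every claim of Proposition 4.4 other than (c), for all sufficiently large $C_1$. Their objective is
$$J(\theta)=\delta F_z(\theta/Z_1)/Z_2,$$
where $Z_1,Z_2>0$ are moderate and independent of $z$. Any transition can be simulated without knowing $z$ from at most one coin flip.

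**Lemma C.3 (Information).** Let $z$ be uniformly random. An adaptive procedure making at most $N^3/(400\delta^2)$ flips identifies $z_N$ with probability less than $1/2$.

*Proof of Proposition 4.4.* Only (c) remains. Choose $C_1$ so large that $\Gamma\ge400kZ_1Z_2$. By Markov's inequality, a learner as in (c) has $\|\nabla J(\hat\theta)\|<2\delta/(\Gamma N)$ with probability at least $3/4$. On that event,
$$\|\nabla F_z(\hat\theta/Z_1)\|<\frac1{200kN},$$
so $\operatorname{dec}(\hat\theta/Z_1)=z_N$. Each sample costs at most one flip, and Lemma C.3 gives the bound. ∎

### C.2 Proof of Theorems 4.5 and 4.6

In both proofs we take $\delta=\Gamma N\sqrt\epsilon$. If $\delta\le1/2$, Proposition 4.4(c) gives the lower bound
$$\frac N{400\,\Gamma^2\epsilon}.\tag{1}$$

*Proof of Theorem 4.5.* Take $C\ge4C_1$ and $\kappa=\lfloor\log_2(A-1)\rfloor$. Then $2^\kappa+1\le A$ and $\ln A\le2\kappa$. Let $N$ be the largest power of two with
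$$N\le\min\big\{\lambda^{-\kappa\tau/(2C_1)},\ \lambda/(2\sqrt\epsilon)\big\}.$$
Both entries are at least $2$, so $n\ge1$. We have
$$\Gamma=(2^\kappa\tau)^{C_1}N^{C_1/(\kappa\tau)}\le\lambda^{-1/2}\lambda^{-1/2}=1/\lambda.$$
Hence $\delta\le1/2$, and the features of Proposition 4.4(a) satisfy Assumption 4.1 with the given $\lambda$. Finally,
$$N\ge\frac\lambda4\min\big\{A^{\tau\ln(1/\lambda)/C},\ \epsilon^{-1/2}\big\}.$$
Substituting in (1) proves the bound. Since $N\le\epsilon^{-1/2}$, we have $p=\mathcal O(\log(1/\epsilon))$. ∎

*Proof of Theorem 4.6.* Take $\kappa=1$, $X=\zeta/\sqrt\epsilon$ and $\bar\Gamma=(2\tau X^{1/\tau})^{C_1}$. For large $C$,
$$X/\bar\Gamma^2\ge X^{1/2}(2\tau)^{-2C_1}\ge2.$$
Let $N$ be the largest power of two with $N\le X/\bar\Gamma^2$. Then $\Gamma\le\bar\Gamma$, so $\Gamma\delta\le\zeta$ and $\delta\le1/2$. We may therefore use the features of Proposition 4.4(b). The bound (1) is at least $X/(800\bar\Gamma^4\epsilon)$, which proves the theorem for large $C$. ∎

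### C.3 Proof of Theorem 4.7

Use a burn-in of $\lceil\tau\ln(3m/\gamma)\rceil$ steps, and set
$$n_0=\Big\lceil\frac{24A^H}\lambda\Big((d+1)\ln\frac{49}\lambda+\ln\frac3\gamma\Big)\Big\rceil.$$
Let $n_1$ be the least positive integer such that
$$2^{n_1}\ge\big(1+n_1(1+R)^2R_M^2/\xi^2\big)^{A(d+1)}.\tag{2}$$
Then $n_1=\tilde{\mathcal O}(1)$. Give each critic call failure probability $\gamma/(3n_0n_1)$. By Lemma B.3, the total sample count is $\tilde{\mathcal O}(A^H\xi^{-2})$.

Fix $\theta^\star\in\mathbb Q^p$ with $J(\theta^\star)\ge\sup J-\xi$. For $w=(\eta,\omega)$, define
$$\ell_w(s)=-\eta+\big(P_{\theta^\star}\phi(s)-\phi(s)\big)^\top\omega.$$

**Lemma C.4.** With probability at least $1-2\gamma/3$, both of the following hold.

(a) $\operatorname{Res}(M^*,\theta,w^*(\theta))\le2\zeta$ for all $\theta\in\mathbb Q^p$.

(b) $\max_{s\in\mathcal X}|\ell_w(s)|\ge\lambda|w|/12$ for all $w$.

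*Proof of Theorem 4.7.* Assume that the conclusions of Lemma C.4 hold and that all critic calls succeed.

**Step 1: optimism.** The map $w\mapsto\operatorname{Res}(M^*,\theta,w)$ is $2$-Lipschitz for $|\cdot|$. Therefore
$$\operatorname{Res}(M^*,\theta_j,\hat w_j)\le2\zeta+\xi/2\le\xi,\tag{3}$$
and $M^*\in\mathcal M_j$ for every $j$.

Under $\pi_{\theta^\star}$, the expected TD errors at $w$ and at $w^*(\theta^\star)$ differ by $\ell_{w-w^*(\theta^\star)}$. So Lemma C.4 gives, for every $w$,
$$\frac{12}\lambda\operatorname{Res}(M^*,\theta^\star,w)\ge|w-w^*(\theta^\star)|-\frac{24\zeta}\lambda.$$
Thus $\underline J(M^*,\theta^\star)\ge J(\theta^\star)-6\xi/\lambda$. It follows that, in every round,
$$\underline J(M^j,\theta_j)\ge\sup J-2\xi-6\xi/\lambda.\tag{4}$$

**Step 2: counting bad rounds.** Call round $j$ *bad for $s\in\mathcal X$* if
$$|\langle M_s^j-M_s^*,\,x_s(\theta_j,\hat w_j)\rangle|>2\sqrt{n_1}\,\xi.$$
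Suppose that $n_1$ rounds are bad for the same $s$. Write $D_l$ and $x_l$ for the two vectors of this inner product in the $l$-th such round, and let
$$\Sigma_l=(\xi/R_M)^2I+\sum_{i<l}x_ix_i^\top.$$
By (3) and the definition of $\mathcal M_j$, we have $|\langle D_l,x_i\rangle|\le2\xi$ for $i<l$. Also $\|D_l\|\le2R_M$. Hence $D_l^\top\Sigma_lD_l\le4n_1\xi^2$.

The Cauchy–Schwarz inequality now gives $x_l^\top\Sigma_l^{-1}x_l>1$, so $\det\Sigma_{l+1}>2\det\Sigma_l$. But $\|x_l\|\le1+R$, so $\det\Sigma_{n_1+1}/\det\Sigma_1$ is at most the right side of (2). This is a contradiction.

**Step 3: the output.** Each state has fewer than $n_1$ bad rounds, so some round $j\le n_0n_1$ is bad for no state. In that round, (3) gives
$$\underline J(M^j,\theta_j)\le\hat\eta_j+\frac{12}\lambda\operatorname{Res}(M^j,\theta_j,\hat w_j)\le\hat\eta_j+\frac{12}\lambda(1+2\sqrt{n_1})\xi.$$
Together with (4), this shows $\max_j\hat\eta_j\ge\sup J-\tilde{\mathcal O}(\xi)$. Every $\hat\eta_j$ is within $\xi/4$ of $J(\theta_j)$, and the theorem follows. ∎

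### C.4 Proof of Theorem 4.8 and Corollary 4.9

*Proof of Theorem 4.8.* Let $\xi=\max\{4\zeta,A^{H/3}\sqrt\epsilon\}$.

If $\xi>1$, apply Lemma B.4 with $\Delta=2U_r$. If $\xi\le1$, run Algorithm 1 and then apply Lemma B.4 with $\Delta=\tilde{\mathcal O}(\xi)$. Both $A^H\xi^{-2}$ and $\epsilon^{-1}$ are at most $\xi\epsilon^{-3/2}$. In either case the cost is therefore $\tilde{\mathcal O}(\min\{\xi,1\}\epsilon^{-3/2})$, as claimed.

By Lemma B.2, $\|\nabla J\|\le G$ for a known $1\le G=\tilde{\mathcal O}(1)$. Taking $\gamma=\epsilon/(4G^2)$ in each phase gives the bound in expectation. ∎

*Proof of Corollary 4.9.* Here $m=1$ and $\lambda\le1/24$, so $H\le3\tau\ln(1/\lambda)$ and $A^{H/3}\le\mathcal K$. Also $A,\tau\le1/\lambda$. Theorems 4.5 and 4.8 give the displayed bounds, and (i) follows. In case (ii), we have $\mathcal K^{1/C}=3^{\tau\ln(3\tau)}\ge1/\epsilon$, and $\epsilon\le\lambda^2/16$ once $\epsilon$ is small. ∎

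## Appendix D. Proof of Technical Lemmas

### D.1 Proof of Lemma C.1

Let $\sigma(u)=6u^5-15u^4+10u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is $C^2$, and
$$0\le\sigma'\le2,\qquad\sigma(1-u)=1-\sigma(u),\qquad\sigma'\ge\sigma(1-\sigma).$$
For the last inequality, note that $\sigma(u)\le10u^3\le30u^2(1-u)^2=\sigma'(u)$ on $[0,1/2]$, and use symmetry.

Let $D$ be the even function with $D(0)=0$ and $D'(u)=\sigma(u-1)$ for $u\ge0$. Let $g(u)=\sigma((u+3)/6)$. Then $g'\ge1/12$ on $[-2,2]$, and $\tilde g=g-1/2$ is odd.

**Step 1: a single chain.** Write $v=(t,y^0,y^1)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$. Put $y_j=y^{j\bmod2}$ and $u_{j,i}=z_{j,i}y_{j,i}$. For $l\in\{0,1,2\}$, define
$$\psi^l_{j,x}=\prod_{i=1}^k\sigma(3x_iy_{j,i}-l)\quad(j\ge1),\qquad\psi^l_{0,x}=\mathbb 1\{x=z_0\}.$$
If $\psi^{l+1}_{j,x}>0$, then $\psi^l_{j,x}=1$. For $0\le j\le N$, set
$$P_j=\psi^2_{j,z_j},\qquad Q_j=\psi^1_{j,z_j},\qquad G_j=\frac1{16k}\sum_{i=1}^kg(u_{j,i}).$$
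Thus $P_j$ and $Q_j$ test whether $y_j$ matches the key $z_j$, and $G_j$ slopes toward that key. For $0\le j<N$, set
$$X_j=Q_jG_{j+1}+Q_{j+1}G_j\in[0,1/8].$$

The dependence on $t$ enters through three kinds of functions.

- $Y$ vanishes for $t\le-3$, and $Y'(t)=2\sigma(t+3)\sigma(2N+3-t)$. So $Y'=2$ on $[-2,2N+2]$.
- $w_j(t)=\sigma(t-2j-1)-\sigma(t-2j-3)$ for $0\le j\le N$. The first term is replaced by $1$ when $j=0$, and the second by $0$ when $j=N$. These weights are nonnegative and sum to $1$.
- $c_j(t)=\sigma(t-2j-2)-\sigma(t-2j-4)$ for $0\le j<N$, and $c_{-1}=c_N=0$.

Define
$$W=Y\sum_{j=0}^Nw_jP_j+\sum_{j=0}^{N-1}c_jX_j,\qquad\Phi(v)=W(v)-\sum_{l=1}^{2k+1}D(v_l).$$
Then $0\le W\le17N$, and $\partial_lW=0$ whenever $|v_l|\ge2N+3$. We claim that
$$\|\nabla\Phi(v)\|<\frac1{200k}\quad\Longrightarrow\quad\operatorname{sign}(y_N)=z_N.\tag{5}$$
Assume the left side, and consider the four possible ranges of $t$.

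*Case 1: $t\le3$.* Here $W=Y+c_0X_0$ and $c_0'\ge0$. So $\partial_t\Phi\ge Y'(t)-D'(t)\ge1$, a contradiction.

*Case 2: $t\in[2j+3,2j+4]$ with $0\le j<N$.* Here
$$W=Y(w_jP_j+w_{j+1}P_{j+1})+X_j,\qquad w_j+w_{j+1}=1.$$
Every term is nondecreasing in each $u_{j,i}$ and each $u_{j+1,i}$.

Suppose that $P_j>0$. Then $Q_j=1$. If some $u=u_{j+1,i}$ were at most $1$, we would have
$$\frac{\partial\Phi}{\partial u}\ge\frac{g'(u)}{16k}-D'(u)\ge\frac1{192k}.$$
Indeed, $D'\le0$ on $[-2,1]$ and $D'=-1$ below $-2$. Hence every $u_{j+1,i}$ exceeds $1$, and $P_{j+1}=1$.

In the same way, $P_{j+1}>0$ implies $P_j=1$; for $j=0$ this holds by definition. Therefore $P_j=P_{j+1}\in\{0,1\}$. Then $\partial_t\Phi=2P_j-1=\pm1$, a contradiction.

*Case 3: $t\in[2j+2,2j+3]$ with $1\le j<N$.* Here $W=YP_j+c_{j-1}X_{j-1}+c_jX_j$, and $c_j'=-c_{j-1}'\in[0,2]$. So $|\partial_t\Phi-(2P_j-1)|\le1/4$, which forces $P_j\in[1/4,3/4]$. Using $\sigma'\ge\sigma(1-\sigma)$, we get
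$$\sum_i\frac{\partial P_j}{\partial u_{j,i}}\ge3P_j\sum_i\big(1-\sigma(3u_{j,i}-2)\big)\ge3P_j(1-P_j)>\frac12.$$
Some $i$ therefore has $\partial P_j/\partial u_{j,i}\ge1/(2k)$. For this $i$ we have $u_{j,i}\in(2/3,1)$, so $D'(u_{j,i})=0$. The other terms of $W$ are nondecreasing in $u_{j,i}$, and $Y\ge1$. Thus $\partial\Phi/\partial u_{j,i}\ge1/(2k)$, a contradiction.

*Case 4: $t\ge2N+2$.* Here $W=YP_N+c_{N-1}X_{N-1}$ and $c_{N-1}'\le0$. So $\partial_t\Phi\le Y'P_N-1$. This forces $P_N>0$, which proves (5).

**Step 2: a bounded function.** The function $\Phi$ is unbounded below, and truncating it would create stationary points that are easy to find. We instead place a copy of $\pm\Phi$ at every critical region of a periodic function.

Let $S=100N$. Tile $\mathbb R^p$ by the cells $6S\mathbf l+[-3S,3S)^p$ with $\mathbf l\in\mathbb Z^p$. In each cell, write $\bar\theta=\theta-6S\mathbf l$. Since $p=4k+1$, at least $2k+1$ entries of $\mathbf l$ have the same parity. Let $v$ consist of the first $2k+1$ corresponding coordinates of $\bar\theta$, and let $\varepsilon=(-1)^{l_i}$ be their common sign. Define
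$$\chi_b=\prod_{i=1}^p\sigma(b-|\bar\theta_i|/S)\quad(b=2,3),\qquad f_*=\frac1N\sum_{i=1}^p(-1)^{l_i}\big(D(3S)-D(\bar\theta_i)\big),$$
$$F_z=f_*+\frac{\varepsilon\chi_2}NW(v).$$
Across a cell boundary in coordinate $i$, the $i$-th summand of $f_*$ continues as the same affine function. The factor $\chi_2$ vanishes near all boundaries. So $F_z$ is $C^2$.

If some $|\bar\theta_i|>S$, then $\partial_iW=0$, and
$$N|\partial_iF_z|\ge1-\frac2S\cdot17N>\frac12.$$
Otherwise $\chi_2=1$ and $\nabla\chi_2=0$, so $N\nabla_vF_z=\varepsilon\nabla\Phi(v)$. By (5), property (c) holds with $\operatorname{dec}(\theta)=\operatorname{sign}(y_N)$, where $\operatorname{sign}(0)=1$.

**Step 3: expansion over coins.** We have $G_j=\frac1{32}+\frac1{16k}\sum_iz_{j,i}\tilde g(y_{j,i})$. Grouping the terms of $W$ by the key that they test gives $F_z=\sum_\alpha\beta_z(\alpha)f_\alpha$, where, for $1\le i\le k$,
$$f_{j,x,0}=\frac{\varepsilon\chi_2}N\Big(Yw_j\psi^2_{j,x}+\frac{c_j+c_{j-1}}{32}\psi^1_{j,x}\Big),$$
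$$f_{j,x,i}=\frac{\varepsilon\chi_2}{16k}\,c_j\,\psi^1_{j,x}\,\tilde g(y_{j+1,i}),\qquad f_{j,x,-i}=\frac{\varepsilon\chi_2}{16k}\,c_{j-1}\,\psi^1_{j,x}\,\tilde g(y_{j-1,i}).$$
Set $e_*=1$. For $-k\le i\le k$, set
$$e_{j,x,i}=\chi_3\,\psi^0_{j,x}\,\sigma(t-2j+1)\,\sigma(2j+6-t).$$
We omit the factor $\sigma(t-2j+1)$ when $j=0$, and the factor $\sigma(2j+6-t)$ when $j=N$. These functions are $C^2$, because $\chi_3$ and its first two derivatives vanish on cell boundaries.

If $f_{j,x,i}\ne0$, then $\chi_3=\psi^0_{j,x}=1$ and $t\in(2j,2j+5)$. This interval extends to $-\infty$ for $j=0$ and to $+\infty$ for $j=N$. In every case $e_{j,x,i}=1$.

For fixed $j$, the functions $\psi^0_{j,x}$ are nonzero on disjoint sets. For distinct stages that agree modulo $4$, the factors in $t$ are nonzero on disjoint intervals. This proves (b).

Finally, $Y/N\le16$ and $|f_*|\le300p$. Each remaining function is a sum of at most two products of $\mathcal O(k)$ factors. The product rule gives (a). ∎

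### D.2 Proof of Lemma C.2

Let $\rho=1-1/\tau$, $h=\lceil(4n+1)/\kappa\rceil$ and $\varsigma=\rho^{h+1}$. Since $1/\rho\le4^{1/\tau}$, the quantities $h$ and $1/\varsigma$ are moderate. So is $\bar f=1+\max_\alpha\|f_\alpha\|_\infty$.

**Step 1: the MDP.** The actions are the *letters* $a\in\{\pm1\}^\kappa$ and one further action $0$. There are three special states $\oplus,\ominus,\perp$, and one tree for each color. The nodes of a tree at depth $l\in\{0,\dots,h\}$ are the words in $\{\pm1\}^{\kappa l}$.

Each color has at most $2^{4n+1}$ coins. We assign each coin $\alpha$ its own leaf $y_\alpha$ in the tree of its color. The reward is $1$ at $\oplus$, $-1$ at $\ominus$, and $0$ elsewhere. The initial state is $\perp$.

Define a kernel $\mathcal P^0$ as follows.

- At an internal node, a letter appends itself to the word. Action $0$ appends a uniformly random letter.
- At a leaf, action $0$ returns to the root of the same tree.
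- At the leaf $y_\alpha$, a letter $a$ leads to $\oplus$ with probability $(1+a_1\delta\beta_z(\alpha))/2$, and to $\ominus$ otherwise. At an unassigned leaf, both probabilities are $1/2$.
- Every special state leads to $\perp$.

Let $\nu$ put mass $1/6$ on each special state. It spreads the remaining mass by choosing a tree, a depth, and a word uniformly in turn. The true kernel is
$$\mathcal P=\rho\,\mathcal P^0+(1-\rho)\,\nu.$$
Coupling the resets shows that Assumption 4.2 holds with $m=1$. Each transition can be simulated from at most one coin flip.

**Step 2: a peaked function of low rank.** We use a small-bias family [25]. Draw $k'=\lceil128(\kappa h+1)/\varsigma^2\rceil$ independent uniform subsets $I_1,\dots,I_{k'}$ of $\{1,\dots,\kappa h\}$. For $y\ne\mathbf 1$, the products $\prod_{i\in I_j}y_i$ are independent uniform signs. By Hoeffding's inequality, their average exceeds $\varsigma/8$ in absolute value with probability at most $2e^{-\kappa h-1}$. A union bound lets us fix the subsets so that
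$$K(y)=\frac\varsigma4+\frac1{k'}\sum_{j=1}^{k'}\prod_{i\in I_j}y_i$$
satisfies $K(\mathbf 1)=1+\varsigma/4$ and $K(y)\in[\varsigma/8,3\varsigma/8]$ for all $y\ne\mathbf 1$.

**Step 3: the policies.** For each coin $\alpha$, we define a policy $\pi^\alpha$ on its tree. At an internal node of depth $l$, it plays letter number $l+1$ of $y_\alpha$ with probability $1-1/(4h)$. Otherwise it plays a uniformly random action.

From a node $s$ at depth $l$, follow this rule under $\mathcal P^0$ until a leaf $y$ is reached. With $\odot$ denoting the coordinatewise product, put
$$U_\alpha(s)=\rho^{h-l}\,\mathbb E\big[K(y\odot y_\alpha)\mid s\big].$$
Set $U_\alpha=0$ outside this tree. From the root, $y=y_\alpha$ with probability at least $3/4$. So the root value is $\rho^h\bar K$ for some $\bar K\in[3/4,5/4]$. Multiplying words by prefixes of $y_\alpha$ shows that $\bar K$ does not depend on $\alpha$.

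At a leaf $y$, the policy $\pi^\alpha$ plays action $0$ with probability
$$q_\alpha(y)=\begin{cases}K(y\odot y_\alpha)/(\varsigma\bar K),&y\ne y_\alpha,\\1/2,&y=y_\alpha.\end{cases}$$
Otherwise it plays a uniform letter. Note that $q_\alpha(y)\in[1/10,1/2]$.

Let $\pi^{\rm u}$ be the uniform policy. On the special states, set $\pi_\theta=\pi^{\rm u}$. On each tree, start from the mixture
$$\pi^{\rm u}+\sum_\alpha e_\alpha(\theta)(\pi^\alpha-\pi^{\rm u}),$$
where the sum runs over the coins of that color. Then, at each leaf $y_\alpha$, add $a_12^{-\kappa}f_\alpha(\theta)/(4\bar f)$ to the probability of each letter $a$. This defines $\pi_\theta$, which does not depend on $z$.

By Lemma C.1(b), the added term is nonzero only when the mixture equals $\pi^\alpha$. Hence all action probabilities are at least $1/(10h|\mathcal A|)$. The functions $e_\alpha$ of one color are nonzero on disjoint open sets, so the first two derivatives of $\pi_\theta$ are moderate. Assumption 4.3 therefore holds with moderate constants.

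Replacing $\theta$ by $\theta/Z_1$, for a moderate $Z_1$, makes $B=L=L_l=1$. We suppress this rescaling in the rest of the proof.

**Step 4: the value function.** Set
$$c_0=\frac\rho{4\bar f\,(K(\mathbf 1)-\varsigma\bar K/2)},\qquad b_\alpha=c_0\,\delta\,\beta_z(\alpha)f_\alpha(\theta),\qquad u=r+\sum_\alpha b_\alpha U_\alpha.$$
Since $K(\mathbf 1)-\varsigma\bar K/2\in[5/8,1]$, we have $c_0\in[1/(8\bar f),\,2/(5\bar f)]$. We claim that
$$u=r+\rho P^0_\theta u,\tag{6}$$
where $P^0_\theta$ is the state kernel of $\pi_\theta$ under $\mathcal P^0$.

At the special states, (6) holds because $u(\perp)=0$. On a tree where every $f_\alpha(\theta)$ vanishes, $u=0$ and the letters are played uniformly at every leaf. The bets cancel, so (6) holds there.

On any other tree, exactly one coin $\alpha$ has $f_\alpha(\theta)\ne0$, and the mixture equals $\pi^\alpha$. At internal nodes, (6) follows from the definition of $U_\alpha$. At a leaf $y\ne y_\alpha$, the bets cancel and
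$$\rho P^0_\theta u(y)=\rho\,q_\alpha(y)\,b_\alpha\rho^h\bar K=b_\alpha K(y\odot y_\alpha)=u(y).$$
At $y_\alpha$, the choice of $c_0$ gives
$$\rho P^0_\theta u(y_\alpha)=\frac{b_\alpha\varsigma\bar K}2+\frac{\rho\,\delta\beta_z(\alpha)f_\alpha(\theta)}{4\bar f}=b_\alpha K(\mathbf 1)=u(y_\alpha).$$
This proves (6).

Equation (6) can be rewritten as $u=r-(1-\rho)\nu(u)+P_\theta u$. Therefore
$$J(\theta)=\nu(u)/\tau,\qquad V^\theta=u-\mu_\theta(u).\tag{7}$$
By the symmetry used in Step 3, $c_1=\nu(U_\alpha)$ does not depend on $\alpha$. It is at most $5/4$, and the root alone gives $c_1\ge3\rho^h/(8n_c(h+1))$. Since $\nu(r)=0$, we obtain $J=\delta F_z/Z_2$ with the moderate constant $Z_2=\tau/(c_0c_1)$.

**Step 5: exact features.** Let $\phi^0$ list the function $r$ and all distinct functions
$$s\mapsto\mathbb 1\{s\text{ is at depth }l\text{ of a given tree}\}\prod_{i\in I,\ i\le\kappa l}s_i,\qquad I\in\{\emptyset,I_1,\dots,I_{k'}\}.$$
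These coordinates are orthogonal in $L^2(\nu)$, with squared norms at least $1/(2n_c(h+1))$. They vanish at $\perp$, and $\|\phi^0\|^2\le k'+1$. Under $\pi^\alpha$, the appended letters are independent of the current word. So each $U_\alpha$, and hence $u$, lies in the span of $\phi^0$.

We must also represent the constant $\mu_\theta(u)$ in (7). Adding a constant feature would violate Assumption 4.1, so we shift the features instead.

We have $\mu_\theta=(1-\rho)\sum_{t\ge0}\rho^t\nu(P^0_\theta)^t$, and $P^0_\theta$ never enters a tree from outside. If $f_\alpha(\theta)\ne0$, the transitions within the tree of $\alpha$ are those of $\pi^\alpha$. By symmetry, $\mu_\theta(U_\alpha)$ then equals a constant $c_2\in[0,5/4]$ that does not depend on $\alpha$, $\theta$ or $z$. With $o$ ranging over the roots, it follows that
$$\mu_\theta(u)=\Big(\frac{c_1}\tau+c_2\Big)\sum_\alpha b_\alpha=\vartheta\sum_ou(o),\qquad\vartheta=\frac{c_1/\tau+c_2}{\rho^h\bar K}.$$
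The number $\vartheta$ is moderate. Define
$$\phi(s)=\frac1{Z_3}\Big(\phi^0(s)-\vartheta\sum_o\phi^0(o)\Big),$$
where the moderate constant $Z_3$ ensures $\|\phi\|\le1$. This map does not depend on $z$. If $u=(\phi^0)^\top\omega$, then $V^\theta=\phi^\top(Z_3\omega)$ at every state.

To check Assumption 4.1, let $f=\phi^\top\omega$. Stationarity and the resets give
$$-\omega^\top\mathbf A_\theta\,\omega=\tfrac12\,\mathbb E\big(f(s')-f(s)\big)^2\ge\frac{\operatorname{Var}_\nu(f)}{2\tau}.\tag{8}$$
The function $f^0=(\phi^0)^\top\omega$ vanishes at $\perp$. By the Cauchy–Schwarz inequality, $\operatorname{Var}_\nu(f^0)\ge\nu((f^0)^2)/6$. So the right side of (8) is at least
$$\frac{\|\omega\|^2}{24\,\tau\,n_c(h+1)Z_3^2}\ge\frac{\|\omega\|^2}\Gamma$$
for large $C_1$. The coefficient vector of $V^\theta$ solves the TD equation, so it equals $\omega^*(\theta)$. This proves Proposition 4.4(a).

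**Step 6: inexact features.** Take the scalar feature $\phi=r$. Since $\operatorname{Var}_\nu(r)=1/3$, inequality (8) gives $\lambda=1/(6\tau)$.

We have $|b_\alpha|\le2\delta/5$ and $0\le U_\alpha\le5/4$, so $|u-r|\le\delta/2$. By (7), $|J|\le\delta/2$. Hence $|\mu_\theta(u)|\le\delta$ and $|V^\theta-r|\le2\delta$.

The Bellman equation now gives $|\mathbf A_\theta\cdot1+\mathbf b_\theta|\le4\delta$, so $|\omega^*(\theta)-1|\le24\tau\delta$. The critic error is at most $26\tau\delta$, which is at most $\Gamma\delta$ for large $C_1$. This proves Proposition 4.4(b). ∎

### D.3 Proof of Lemma C.3

Let $T\le N^3/(400\delta^2)$ be the budget. Let $T_j$ count the flips at stage $j$, and put $\bar T=N^2/(100\delta^2)$.

Fix $0\le j<N$. Modify the procedure so that it stops and fails instead of making a flip that would cause $T_j>\bar T$. Let $\mathbb P$ be the joint law of $z$ and the transcript of the modified procedure, including its internal randomness. Let $\mathbb P_0$ be the same law when two groups of coins are made fair: all coins at stages above $j$, and all coins $(j,x,i)$ with $i>0$.

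Under $\mathbb P_0$, the transcript is independent of $z_{j+1},\dots,z_N$. So the procedure succeeds with probability at most $2^{-k}\le1/8$. For the same reason, a flip at a stage $j'>j$ uses the address $z_{j'}$ with probability $2^{-k}=N^{-3}$.

The Kullback–Leibler divergence of a fair sign from a sign with mean $a$ is $-\frac12\ln(1-a^2)$. This is at most $a^2$ for $|a|\le1/2$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P)\le\bar T\,\frac{\delta^2}{N^2}+T\,\frac{\delta^2}{N^3}\le\frac1{100}+\frac1{400}=\frac1{80}.$$
Pinsker's inequality gives $d_{TV}(\mathbb P_0,\mathbb P)<0.08$. Thus, for the original procedure, the event that it succeeds and $T_j\le\bar T$ has probability less than $1/4$.

Suppose that the original procedure succeeds with probability at least $1/2$. Then $\mathbb ET_j>\bar T/4$ for each of the $N$ values of $j$. Summing gives $T>N\bar T/4=N^3/(400\delta^2)$, a contradiction. ∎

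### D.4 Proof of Lemma C.4

**Part (a).** By the Bellman equation, the expected TD error at $w^*(\theta)$ equals $(P_\theta-I)(\phi^\top\omega^*(\theta)-V^\theta)$. By stationarity, its absolute value is at most $2\zeta$ outside a $\mu_\theta$-null set $E_\theta$.

Every $\pi_\theta$ and the uniform policy give positive probability to all actions. So their $t$-step kernels from a given state have the same null sets. Since $\mu_\theta(E_\theta)=0$, some state $s$ satisfies $P_\theta^t(s,E_\theta)=0$ for all $t$. Then $P_0^t(s,E_\theta)=0$ for all $t$, and ergodicity gives $\mu_0(E_\theta)=0$.

Hence $E=\bigcup_{\theta\in\mathbb Q^p}E_\theta$ is $\mu_0$-null. A trajectory started from $\mu_0$ almost surely avoids $E$ under $\pi_0$, and therefore also under uniform actions. After the burn-in, the law of the state is within $\gamma/3$ of $\mu_0$ in total variation. So (a) fails with probability at most $\gamma/3$.

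**Part (b).** Write $\mu=\mu_{\theta^\star}$. Fix $w$ with $|w|=1$, and let $e=\mu(|\ell_w|)$. We have
$$\mu(\ell_w)=-\eta,\qquad\mu(\ell_w\,\phi^\top\omega)=-\eta\,\mu(\phi^\top\omega)+\omega^\top\mathbf A_{\theta^\star}\omega.$$
So $|\eta|\le e$ and $\lambda\|\omega\|\le2e$, which gives $e\ge\lambda/3$. Since $|\ell_w|\le2$, the set $\{|\ell_w|\ge\lambda/6\}$ has $\mu$-measure at least $\lambda/12$.

Because $m\rho^H\le\lambda/24$, running $\pi_{\theta^\star}$ for $H$ steps from any state ends in this set with probability at least $\lambda/24$. Running uniform actions for $H$ steps therefore ends in it with probability at least $\lambda A^{-H}/24$.

Take a $(\lambda/24)$-net of the sphere $\{|w|=1\}$ with at most $(49/\lambda)^{d+1}$ points. By the choice of $n_0$, with probability at least $1-\gamma/3$ the set $\mathcal X$ meets $\{|\ell_w|\ge\lambda/6\}$ for every $w$ in the net. Since $|\ell_w-\ell_{w'}|\le2|w-w'|$, every unit $w$ then satisfies $\max_{s\in\mathcal X}|\ell_w(s)|\ge\lambda/12$. Homogeneity gives (b). ∎
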